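\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,cite}

\def\RR{\mathbb{R}}
\def\calF{\mathcal{F}}
\def\calI{\mathcal{I}}
\def\calW{\mathcal{W}}
\def\eps{\varepsilon}
\def\T{^{\mathsf{T}}}
\def\Opre{\Omega_{\rm pre}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf Exact Complete Tracking With Several Pivoted Unidirectional Actuators: An Existence Criterion and the Optimal Order of Slew Rate for Rigid Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a vehicle with several saturating unidirectional actuators, each on a freely rotating pivot or gimbal, can reproduce its commands exactly. With one actuator this is known to be impossible. We consider all smooth commands of bounded rate in a convex set that surrounds the origin and is shrunk by a margin $\eps$. The controller may preset the pivots, and their angular acceleration is unlimited. We give a necessary and sufficient condition for causal exact tracking at every positive margin. For the entire attainable set, the condition is that internal forces can move each thrust vector in at least two dimensions. For a fully actuated rigid body with thrusters at distinct points, we also find the least slew rate needed on that set, up to constant factors as $\eps\to0$. It is infinite for two thrusters in the plane. It has order $1/\eps$ for three or more thrusters that are collinear in the plane or coplanar in space, and order $1/\sqrt{\eps}$ for every other layout. Knowing the whole command in advance does not improve these orders.
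\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

The question studied here comes from thrust allocation for ships with azimuth thrusters and for aircraft and spacecraft with gimbaled ones. Such a thruster can only push, and it needs time to turn. When its commanded thrust vector crosses zero, its direction would have to jump. Willebeek-LeMair and Woolsey call this the \emph{free-fall singularity}~\cite{WW1,WW2}. They prove that it rules out exact complete tracking (ECT) with one pivoted or gimbaled actuator, and they design controllers that track within a prescribed nonzero error. Their actuator has no upper thrust limit, and finite limits are among the problems left open in~\cite{WW1}.

Several actuators can push against one another, which offers a way around the singularity. The allocation literature handles singular configurations through filtering, penalties, and null-space terms~\cite{Sordalen,JFB,JF,KPCA}. The closest results are closed-form allocations with Lipschitz continuous thrust directions, for two azimuth thrusters~\cite{MG} and for more general rigid bodies~\cite{General}. The need for redundancy in the related problem of reversing fixed propellers is shown in~\cite{FM}. To our knowledge, it has not been determined how much of the attainable set can be used for exact tracking, or how fast the pivots must turn. For a rigid body, no allocation that depends continuously on the command can approach the whole set (Remark~\ref{rem:switch}).

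As in~\cite{WW1}, we separate the vehicle into an outer loop, whose baseline controller issues a generalized force, and an inner loop, which must produce it. The command is any smooth signal of bounded rate in $(1-\eps)\calW$, where $\calW$ is a compact convex set of attainable forces with the origin in its interior. Thrust is limited, while pivot angles and angular accelerations are not. The controller chooses the initial pivot states, as the definition of ECT in~\cite{WW2} allows.

The paper makes two contributions. The first is an existence criterion. Causal exact tracking is possible for every $\eps>0$ if and only if a static sign condition holds, and a slew rate of $O(1/\eps)$ then suffices. For the entire attainable set, the condition reduces to a rank test. The second contribution is the optimal order of slew rate on that set for every fully actuated planar or spatial rigid body with thrusters at distinct points. Apart from the impossible case of two thrusters, the order is $1/\sqrt\eps$ when the mounting points affinely span the ambient space and $1/\eps$ when they do not. The upper bounds are attained causally, and the lower bounds hold even with unlimited preview.

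Section~\ref{sec:problem} states the problem and proves the impossibility results. Section~\ref{sec:design} constructs controllers that match them. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusions} concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $B^+$ is the pseudoinverse of $B$. A vector $a\in\RR^{md}$ has \emph{blocks} $a_1,\dots,a_m\in\RR^d$. A subscript $S$ selects the blocks indexed by $S$. We fix a smooth nondecreasing step $\zeta$ that vanishes exactly on $(-\infty,0]$ and equals one on $[1,\infty)$. The letters $c,C$ denote positive constants that may change between occurrences. They may depend on the vehicle and on $\calW$, but never on $\eps$ or on the command.

\section{PROBLEM FORMULATION}\label{sec:problem}

The vehicle has $m$ actuators and obeys
\begin{subequations}\label{eq:sys}
\begin{align}
\dot x&=f(t,x)+g(t,x)\textstyle\sum_{i=1}^m B_i\lambda_i u_i,\\
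\ddot\lambda_i&=\alpha_i-\|\dot\lambda_i\|^2\lambda_i,
\end{align}
\end{subequations}
where $f$ and $g$ are smooth and $\lambda_i$ is a unit vector in $\RR^d$, $d\geq2$. The inputs are the throttles $u_i\in[0,1]$ and the accelerations $\alpha_i\perp\lambda_i$. Pivots have $d=2$ and gimbals have $d=3$; we say ``pivot'' for both. Each $B_i\in\RR^{n\times d}$ has rank $d$, and $B=[B_1\cdots B_m]$ has rank $n$. Let
\begin{equation}
\calF=\{a\in\RR^{md}\mid \|a_i\|\leq1\ \forall i\},\qquad K=B\calF .
\end{equation}
We call $K$ the \emph{attainable set}. An \emph{allocation} of $\tau\in K$ is an $a\in\calF$ with $Ba=\tau$. Fix a compact convex set $\calW\subseteq K$ with the origin in its interior.

\begin{definition}\label{def:allocator}
Let $\eps\in(0,1)$. A \emph{command} is a smooth map $\tau:\RR_{\geq0}\to(1-\eps)\calW$ with $\|\dot\tau\|\leq1$. An \emph{exact allocator} assigns to each command throttles $u_i(t)\in[0,1]$ and continuous unit vectors $\lambda_i(t)$ such that
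\begin{equation}
\textstyle\sum_i B_i\lambda_i(t)u_i(t)=\tau(t)\qquad\forall\,t\geq0 .
\end{equation}
It is \emph{causal} if, for every $t>0$, commands that agree on $[0,t]$ receive outputs that agree on $[0,t]$. Its \emph{slew rate} is the supremum of the Lipschitz constants of the $\lambda_i$ over all commands.
\end{definition}

Let $\Omega(\eps)$ be the infimum of the slew rates of causal exact allocators. Let $\Opre(\eps)\leq\Omega(\eps)$ be the infimum over all exact allocators, which may preview the entire command. An empty infimum is $\infty$. Section~\ref{sec:composite} converts the allocators built below into ECT controllers for~\eqref{eq:sys}.

\subsection{The Obstruction to Exact Tracking}

Elements of $\ker B$ are called \emph{internal forces}. Define
\begin{equation}
N_i=\{z_i\mid z\in\ker B\},\qquad \calI=\{i\mid \dim N_i=1\}.
\end{equation}
Let $T_i\tau$ be the component of $(B^+\tau)_i$ orthogonal to $N_i$. If $Ba=\tau$, then $a-B^+\tau$ is an internal force, so the component of $a_i$ orthogonal to $N_i$ is also $T_i\tau$. The allocator has no influence on this component.

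\begin{definition}\label{def:sign}
The \emph{sign condition} holds if every $N_i$ is nonzero and there are unit vectors $e_i\in N_i$, $i\in\calI$, with the following property. Each $\tau\in\calW$ has an allocation in which no block $a_i$, $i\in\calI$, is a strictly negative multiple of $e_i$.
\end{definition}

\begin{theorem}\label{thm:necessary}
If a causal exact allocator exists for every $\eps\in(0,1)$, with or without a finite slew rate, then the sign condition holds.
\end{theorem}

\begin{proof}
Fix $\eps<1/2$ and such an allocator. Take a command with values in $(1-2\eps)\calW$, rate at most $1/2$, and $T_i\tau\equiv0$. We claim that $\lambda_i(t)\in N_i$ for all $t$. Suppose that $\lambda_i(t_0)$ has a component $q\neq0$ orthogonal to $N_i$, where $t_0>0$. For small $\delta>0$, the signal $\tau(t)-\delta\zeta(t-t_0)B_iq$ is a command, and by causality it receives the same $\lambda_i(t_0)$. For this command,
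\begin{equation}
u_i(t)\,q\cdot\lambda_i(t)=-\delta\zeta(t-t_0)\|q\|^2<0\qquad\forall\,t>t_0 .
\end{equation}
Since $q\cdot\lambda_i(t_0)>0$, the direction jumps, as in~\cite[Thm.~1]{WW1}. This proves the claim for $t>0$, and continuity gives it at $t=0$.

Let $e_i=\lambda_i(0)$ for the zero command. By the claim, $e_i\in N_i$, so $N_i$ is nonzero. Given $\tau_1\in\calW$, use the command $(1-2\eps)\zeta((t-1)/t_1)\tau_1$ with $t_1$ large. If $i\in\calI$ and $T_i\tau_1=0$, then $\lambda_i$ starts at $e_i$ and stays in $\{e_i,-e_i\}$, so it is constant. Thus $(1-2\eps)\tau_1$ has an allocation with $a_i\in\RR_{\geq0}e_i$ for all such $i$.

The tuple $(e_i)_{i\in\calI}$ does not depend on $\tau_1$ and has finitely many possible values. Let $\eps\to0$ along a sequence on which it is constant. By compactness, $\tau_1$ itself has an allocation with the same property. If $T_i\tau_1\neq0$, then $a_i$ is not a multiple of $e_i$ at all.
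\end{proof}

\begin{lemma}\label{lem:rank}
For $\calW=K$, the sign condition holds if and only if $\dim N_i\geq2$ for every $i$.
\end{lemma}

\begin{proof}
Sufficiency is immediate. If $i\in\calI$ and $e_i\in N_i$ is a unit vector, choose $\nu$ with $B_i\T\nu=-e_i$. Let $\tau$ maximize $\nu\cdot\tau$ over $K$. Every allocation of $\tau$ has $a_i=-e_i$.
\end{proof}

\subsection{Lower Bounds on the Slew Rate}

Let $\nu$ be an outward normal to $K$ at $\tau\in\partial K$, and put $y_j=B_j\T\nu$. Then $\nu\cdot\tau=\sum_j\|y_j\|$, so every allocation $a$ of $\tau$ satisfies $y_j=\|y_j\|a_j$. For any $a'\in\calF$, it follows that
\begin{equation}\label{eq:gap}
\begin{aligned}
\tfrac12\textstyle\sum_j\|y_j\|\,\|a_j'-a_j\|^2
&\leq\textstyle\sum_j\|y_j\|(1-a_j\cdot a_j')\\
&=\nu\cdot(\tau-Ba').
\end{aligned}
\end{equation}
We apply this inequality to the following vehicles.

\begin{assumption}\label{as:rigid}
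The dimension is $d\in\{2,3\}$, $n=d(d+1)/2$, and $\calW=K$. The vector $B_ia_i$ is the wrench (force and moment) of the force $U_ia_i$ applied at $p_i\in\RR^d$. The limits $U_i$ are positive and the points $p_i$ are distinct.
\end{assumption}

The requirement that $B$ have rank $n$ means $m\geq2$ in the plane and noncollinear points in space. The layout is \emph{flat} if the points lie on a line ($d=2$) or on a plane ($d=3$). Otherwise it is \emph{spanning}. Each $\nu\in\RR^n$ corresponds to a rigid velocity field $v$, with $B_j\T\nu=U_jv(p_j)$ and
\begin{equation}\label{eq:rigid}
(v(p)-v(p'))\cdot(p-p')=0\qquad\forall\,p,p'.
\end{equation}
The zero set of a nonzero rigid field is empty, a point ($d=2$), or a line ($d=3$).

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:rigid}, the following hold for all sufficiently small $\eps$. Every layout has $\Opre(\eps)\geq c/\sqrt\eps$. Every flat layout has $\Opre(\eps)\geq c/\eps$. If $m=2$, then $\Opre(\eps)=\infty$.
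\end{theorem}

\begin{proof}
Let $v$ be a rigid field that vanishes at $p_1$ and at no other $p_j$. Put $\hat v_j=v(p_j)/\|v(p_j)\|$ and, for $\|q\|\leq1$,
\begin{equation}
\tau(v,q)=(1-\eps)\bigl(B_1q+\textstyle\sum_{j\geq2}B_j\hat v_j\bigr)\in(1-\eps)K .
\end{equation}
By~\eqref{eq:gap}, every allocation $a$ of $\tau(v,q)$ satisfies
\begin{equation}\label{eq:others}
0\leq1-a_j\cdot\hat v_j\leq C\eps,\qquad \|a_j-\hat v_j\|\leq C\sqrt\eps
\end{equation}
for $j\geq2$. The force balance then gives
\begin{equation}\label{eq:first}
\|a_1-q\|\leq C_0\sqrt\eps .
\end{equation}
The constants are uniform over compact families of such fields $v$.

Suppose that $\|q\|=2C_0\sqrt\eps$ and that $\tau(v_+,q)$ and $\tau(v_-,-q)$ are within distance $D$. A command joins them in time $CD$. By~\eqref{eq:first}, $\lambda_1$ is within $30^\circ$ of $q$ at one end and of $-q$ at the other. Hence $\Opre\geq c/D$. Taking $v_+=v_-$ gives $D\leq C\sqrt\eps$ and proves the first statement.

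\emph{Flat layouts in space.} Let $e$ be a unit normal to the plane of the layout. Number the points so that $p_1$ is a vertex of their convex hull, and place the origin there. The linear functionals on the plane that are positive at $p_2,\dots,p_m$ form a nonempty open cone. Choose two nonproportional ones, $\psi_+$ and $\psi_-$, scaled so that $\sum_{j\geq2}U_j\|p_j\|^2/\psi_\pm(p_j)=1$. Put $F_\pm=\sum_{j\geq2}U_jp_j/\psi_\pm(p_j)$. Since the $p_j$ span the plane,
\begin{equation*}
(\psi_+\!-\psi_-)(F_+\!-F_-)=-\sum_{j\geq2}U_j\frac{(\psi_+(p_j)-\psi_-(p_j))^2}{\psi_+(p_j)\psi_-(p_j)}<0 .
\end{equation*}
Thus $F_+\neq F_-$. For $\phi\in[0,1]$, take the rigid fields given on the plane by $v_\pm(p)=\psi_\pm(p)e+\phi\,e\times p$. Their directions at $p_j$ are
\begin{equation}
e+\phi\,(e\times p_j)/\psi_\pm(p_j)+O(\phi^2).
\end{equation}
The first-order terms contribute the force $\phi\,e\times F_\pm$ and the moment $\phi e$. With $q=-\phi\,e\times(F_+-F_-)/(2U_1)$, the wrenches $\tau(v_+,q)$ and $\tau(v_-,-q)$ therefore differ by $O(\phi^2)$. Choose $\phi$ so that $\|q\|=2C_0\sqrt\eps$. Then $D\leq C\eps$.

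\emph{Flat layouts in the plane.} Let $e$ and $e^\perp$ be unit vectors along and across the line of the layout. Now $\hat v_j=\pm e^\perp$, so the first inequality in~\eqref{eq:others} gives
\begin{equation}\label{eq:across}
|(a_1-(1-\eps)q)\cdot e^\perp|\leq C_1\eps .
\end{equation}
If $m=2$, the moment about $p_1$ forces $a_2\cdot\hat v_2=1-\eps$, and~\eqref{eq:across} holds with $C_1=0$. Let $2C_1\eps<\delta\leq1/2$ and
\begin{equation}
q(t)=\tfrac12\cos(ct)\,e+\delta\sin(ct/\delta)\,e^\perp .
\end{equation}
For small $c$, independent of $\delta$, the signal $\tau(v,q(t))$ is a command. By~\eqref{eq:first}, $\lambda_1\cdot e$ changes sign, so $\lambda_1(t_0)=\pm e^\perp$ at some time $t_0$. At some $t\in[t_0,t_0+2\pi\delta/c]$ we have $q(t)\cdot\lambda_1(t_0)=-\delta$. Then~\eqref{eq:across} gives $\lambda_1(t)\cdot\lambda_1(t_0)<0$. Hence $\Opre\geq c/(2\pi\delta)$. Letting $\delta$ decrease to $2C_1\eps$ completes the proof.
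\end{proof}

\begin{remark}\label{rem:switch}
Small margins also require discrete decisions. Under Assumption~\ref{as:rigid}, consider the commands $(1-\eps)\zeta(t/t_1)\sum_jB_j\xi$, where $\|\xi\|\leq1$ and $t_1$ is large. Suppose that $\lambda_i(t_1)$ depends continuously on $\xi$. Brouwer's theorem gives a $\xi$ with $\lambda_i(t_1)=-\xi$. The force balance along $\xi$ then gives $\eps\geq U_i/\sum_jU_j$. Similar obstructions are familiar in inverse kinematics~\cite{BW}. The allocators below make discrete decisions, but their outputs are smooth in time.
\end{remark}

\section{CONTROLLER DESIGN}\label{sec:design}

This section constructs two allocators. Each produces a smooth allocation $a(t)$ of $\tau(t)$ with no zero block, and then sets $u_i=\|a_i\|$ and $\lambda_i=a_i/\|a_i\|$. The first applies whenever the sign condition holds. The second achieves a smaller slew rate for spanning rigid layouts.

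Both use a small internal force to steer the thrust vectors around zero. The next lemma, proved in Appendix~\ref{app:avoid}, does this for all actuators at once. The \emph{clearance} of a segment is its distance from the origin.

\begin{lemma}\label{lem:avoid}
Given $m,N\geq1$ and $\kappa>0$, there are $0<c_2<c_1<1$ with the following property. Take at most $m$ linear maps $A_i:\RR^N\to\RR^d$, each with norm at most $1/\kappa$ and second largest singular value at least $\kappa$. For any $\beta_i,\beta_i'\in\RR^d$, there is a $w'$ with $\|w'\|\leq1$ such that every segment
\begin{equation}\label{eq:seg2}
[\beta_i+A_iw',\ \beta_i'+A_iw']
\end{equation}
has clearance at least $2c_1$. If $\|w\|\leq1$ and $\|\beta_i+A_iw\|\geq c_1$ for all $i$, then $w'$ can be chosen so that, in addition, every segment
\begin{equation}\label{eq:seg1}
[\beta_i+A_iw,\ \beta_i+A_iw']
\end{equation}
has clearance at least $c_2$.
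\end{lemma}

\subsection{Inner-loop Design for General Vehicles}\label{sec:general}

Assume the sign condition throughout this subsection.

\subsubsection{Selecting a Base Allocation}
Lemma~\ref{lem:avoid} does not apply to the actuators in $\calI$, so they are protected by a bias instead.

\begin{lemma}\label{lem:base}
There is an $\eta\in(0,1/4]$, independent of $\eps$, such that every $\tau\in(1-\eps)\calW$ has an allocation $b$ with $\|b_j\|\leq1-\eps/4$ for all $j$ and
\begin{equation}\label{eq:bias}
i\in\calI,\ \ \|T_i\tau\|\leq2\eta\eps\quad\Rightarrow\quad e_i\cdot b_i\geq2\eta\eps .
\end{equation}
\end{lemma}

\begin{proof}
We first find $z\in\ker B$ with $\|z\|\leq1$ and $e_i\cdot z_i>0$ for all $i\in\calI$. Let $a$ have blocks $-\delta e_i$ for $i\in\calI$ and zero otherwise, with $\delta>0$ so small that $Ba\in\calW$. Let $a'$ be the allocation of $Ba$ supplied by the sign condition. For $i\in\calI$ we have $a_i'\in N_i$, so $e_i\cdot a_i'\geq0$. A positive multiple of $a'-a$ serves as $z$.

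Let $S$ be the set of indices that satisfy the hypothesis of~\eqref{eq:bias}. Project $\tau$ orthogonally to $\tau'\in\bigcap_{i\in S}\ker T_i$. There are finitely many sets $S$, so $\|\tau-\tau'\|\leq C\eta\eps$ with $C$ independent of $\eta$. For small $\eta$, we get $\tau'\in(1-\eps/2)\calW$. By the sign condition and scaling, $\tau'$ has an allocation $b'$ with $\|b_j'\|\leq1-\eps/2$ for all $j$ and $e_i\cdot b_i'\geq0$ for $i\in S$. Then $b=b'+B^+(\tau-\tau')+\eps z/8$ has the required properties when $\eta$ is small enough.
\end{proof}

\subsubsection{Connecting Successive Allocations}
For $i\notin\calI$, let $A_i$ be the map $w\mapsto w_i$ on $\ker B$. These maps have rank at least two, so Lemma~\ref{lem:avoid} provides $c_1$ and $c_2$. Put
\begin{equation}
\rho=\eta\eps/2,\qquad h=c_2\rho/(2\|B^+\|),\qquad t_k=kh .
\end{equation}
At time $t_k$, sample $\tau_k=\tau(t_k)$ and choose its allocation $b^k$ by Lemma~\ref{lem:base}. Let $\tilde b^k=b^{k-1}+B^+(\tau_k-\tau_{k-1})$, with $\tilde b^0=b^0$. The allocator maintains
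\begin{equation}\label{eq:invariant}
a(t_k)=\tilde b^k+\rho w^k,\qquad \|a_i(t_k)\|\geq c_1\rho\quad\forall\,i\notin\calI,
\end{equation}
where $w^k\in\ker B$ and $\|w^k\|\leq1$. The first part of Lemma~\ref{lem:avoid} supplies $w^0$.

Given~\eqref{eq:invariant}, apply Lemma~\ref{lem:avoid} with $\beta_i=\tilde b_i^k/\rho$, $\beta_i'=b_i^k/\rho$, and $w=w^k$. Call the result $w^{k+1}$. Let $\Gamma$ be the path of two straight legs
\begin{equation}
\tilde b^k+\rho w^k\ \to\ \tilde b^k+\rho w^{k+1}\ \to\ b^k+\rho w^{k+1}.
\end{equation}
Along this path, $B\Gamma=\tau_k$ and
\begin{equation}\label{eq:clear}
\|\Gamma_i\|\geq c_2\rho\qquad\forall\,i .
\end{equation}
For $i\notin\calI$, this is the conclusion of Lemma~\ref{lem:avoid}. For $i\in\calI$, it is immediate if $\|T_i\tau_k\|\geq\eta\eps$. Otherwise~\eqref{eq:bias} applies at $\tau_k$, and also at $\tau_{k-1}$ when $k\geq1$. Both $e_i\cdot b_i^k$ and $e_i\cdot\tilde b_i^k$ are then at least $\eta\eps$, so $e_i\cdot\Gamma_i\geq\rho$.

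\subsubsection{Timing the Motion}
A leg can have length of order one and clearance of order $\eps$. At constant speed, it could require a slew rate of order $\eps^{-2}$. We therefore slow down where a thrust vector turns quickly.

Write a leg as $\Gamma(s)=\Gamma(0)+sV$, $s\in[0,1]$. Let $\delta_i$ be the distance from the origin to $\Gamma_i(0)+\RR V_i$, and define
\begin{equation}
\omega(s)=1+\sum_i\frac{\|V_i\|(\delta_i+\rho)}{\|\Gamma_i(s)\|^2}.
\end{equation}
If $V_i\neq0$, let $l$ be signed arclength on the $i$th line, measured from its point nearest the origin. Then $\|\Gamma_i\|^2=\delta_i^2+l^2$. Together with~\eqref{eq:clear}, this gives $\|\Gamma_i\|^2\geq c((\delta_i+\rho)^2+l^2)$. Integrating in $l$ shows that $\int_0^1\omega\leq C$.

Each leg is allotted time $h/2$. If it begins at time $t'$, prescribe $s(t)$ and the output by
\begin{align}
\textstyle\int_0^{s(t)}\omega&=\zeta\bigl(2(t-t')/h\bigr)\textstyle\int_0^1\omega,\label{eq:clock}\\
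a(t)&=\Gamma(s(t))+B^+(\tau(t)-\tau_k).\label{eq:out1}
\end{align}

\begin{theorem}\label{thm:general}
Under the sign condition, \eqref{eq:out1} defines a causal exact allocator for every $\eps\in(0,1)$. Its outputs are smooth and satisfy $\|\dot\lambda_i\|+|\dot u_i|\leq C/\eps$.
\end{theorem}

\begin{proof}
The construction is causal, and $Ba=\tau$. The last term of~\eqref{eq:out1} has norm at most $c_2\rho/2$. Hence $\|a_i\|\geq\|\Gamma_i\|/2$ and $\|a_i\|\leq1-\eps/4+2\rho\leq1$. For $i\notin\calI$, the path ends with $\|\Gamma_i\|\geq2c_1\rho$, so~\eqref{eq:invariant} holds at $t_{k+1}$. The signal $a-B^+\tau$ is continuous, and all its derivatives vanish at the ends of the legs. Thus $a$ is smooth.

By~\eqref{eq:clock}, $0\leq\dot s\leq\omega(s)\dot s\leq C/\eps$. This gives $|\dot u_i|\leq\|\dot a_i\|\leq C/\eps$. The parallelogram spanned by $a_i$ and $V_i$ has area at most $\|V_i\|(\delta_i+\rho)$. Therefore
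\begin{equation*}
\|\dot\lambda_i\|\leq\frac{\|V_i\|(\delta_i+\rho)\dot s}{\|a_i\|^2}+\frac{\|B^+\|}{\|a_i\|}\leq4\omega(s)\dot s+\frac{C}{\rho}\leq\frac C\eps ,
\end{equation*}
as claimed.
\end{proof}

\subsection{Inner-loop Design for Spanning Rigid Layouts}\label{sec:spanning}

Let Assumption~\ref{as:rigid} hold with a spanning layout, and let $\eps$ be small. To reach the rate $1/\sqrt\eps$, we make every small thrust vector move at bounded speed and miss zero by a distance of order $\sqrt\eps$.

\subsubsection{Selecting a Regular Base Allocation}
The speed is controlled by the following lemma, proved in Appendix~\ref{app:section}.

\begin{lemma}\label{lem:section}
For a spanning layout, there is a map $\sigma:K\to\calF$ with $B\sigma(\tau)=\tau$ that is H\"older continuous with exponent $1/2$. It is Lipschitz on a relative neighborhood of every $\tau\in K$ at which $\min_i\|\sigma_i(\tau)\|\leq3/4$.
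\end{lemma}

Let $\varphi$ be an even nonnegative mollifier supported in a ball of radius $c\eps$. For $\tau\in(1-\eps)K$, put
\begin{equation}
b(\tau)=(1-\eps/2)\,(\sigma*\varphi)\bigl(\tau/(1-\eps/2)\bigr).
\end{equation}
For small $c$, the convolution uses only points of $K$. The map $b$ is smooth, $Bb(\tau)=\tau$, and $\|b_j\|\leq1-\eps/2$. Moreover,
\begin{equation}\label{eq:Db}
\|Db\|\leq\begin{cases}C/\sqrt\eps&\text{everywhere},\\ C&\text{where }\min_i\|b_i\|\leq1/2 .\end{cases}
\end{equation}
The first bound follows from H\"older continuity, which also gives $\|b-\sigma\|\leq C\sqrt\eps$. Points of the second kind therefore lie in the compact set where $\min_i\|\sigma_i\|\leq3/4$. On balls of a fixed radius about points of that set, $\sigma$ is uniformly Lipschitz. This gives the second bound.

\subsubsection{Making Room With Pair Forces}
A \emph{pair force} between $i$ and $j$ is an internal force that consists of equal and opposite forces along $p_j-p_i$, as in the interaction forces of~\cite{KW}. Define two linear maps whose values are sums of pair forces between $i$ and the other thrusters. The vector $R_ib$ cancels the component of each $b_j$, $j\neq i$, along $p_j-p_i$. The vector $Z_i\xi$ has $i$th block equal to $\xi\in\RR^d$. The map $Z_i$ exists because the vectors $p_j-p_i$ span $\RR^d$.

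Let $\chi:\RR_{\geq0}\to[0,1]$ be smooth, equal to one on $[0,1/3]$, and zero on $[1/2,\infty)$. For $w\in\RR^{md}$ with $\|w\|\leq1$, and with $b=b(\tau)$, define
\begin{equation}\label{eq:Phi}
\Phi(\tau,w)=b+\frac1m\sum_i\chi(\|b_i\|)\,(\theta R_ib+\rho Z_iw_i).
\end{equation}
Fix $\theta\in(0,1)$ so that $\|\theta R_ib\|\leq1/20$ for all $i$ and all $b\in\calF$. In this subsection, $\rho=c_3\sqrt\eps$.

\begin{lemma}\label{lem:room}
For a sufficiently small constant $c_3>0$, $\Phi(\tau,w)$ is an allocation of $\tau$ and $\|\Phi-b\|\leq1/10$.
\end{lemma}

\begin{proof}
Choose $c_3$ so that $\|\rho Z_iw_i\|\leq1/20$. Only $\Phi\in\calF$ remains to be shown. The vector $\Phi$ is a convex combination of $b$ and the vectors $b+\theta R_ib+\rho Z_iw_i$ with $\|b_i\|\leq1/2$. Block $i$ of such a vector has norm at most $3/5$. In a block $j\neq i$, only the component along $p_j-p_i$ changes. It goes from $r$ to $(1-\theta)r+r'$, where $|r'|\leq C\rho$. By convexity,
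\begin{equation}
((1-\theta)r+r')^2\leq(1-\theta)r^2+r'^2/\theta .
\end{equation}
The squared norm of this block is thus at most $(1-\eps/2)^2+Cc_3^2\eps/\theta$, which is at most one for small $c_3$.
\end{proof}

\subsubsection{Steering Around Zero}
Let $t_k=kh\rho$ and $\tau_k=\tau(t_k)$, where $h$ is now a small constant. The allocator maintains a vector $w^k$ with $\|w^k\|\leq1$ and
\begin{equation}\label{eq:invariant2}
\|\Phi_i(\tau_k,w^k)\|\geq c_1\rho\qquad\forall\,i .
\end{equation}
Call $i$ \emph{active} at step $k$ if $\|b_i(\tau_k)\|\leq1/3$. For active $i$, write $\Phi_i(\tau_k,w)=\rho(\beta_i+A_iw)$. The maps $A_i$ are uniformly bounded, and $A_i$ acts on the block $w_i$ as $1/m$ times the identity. Lemma~\ref{lem:avoid} therefore applies to the active indices, with $\beta_i'=\beta_i$ and with $c_1,c_2$ independent of $k$ and $\eps$. It supplies $w^0$, and then $w^{k+1}$ from $w^k$. Inactive indices satisfy~\eqref{eq:invariant2} by Lemma~\ref{lem:room}. On $[t_k,t_{k+1}]$, prescribe
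\begin{equation}\label{eq:out2}
a(t)=\Phi\Bigl(\tau(t),\,w^k+\zeta\bigl(\tfrac{t-t_k}{h\rho}\bigr)(w^{k+1}-w^k)\Bigr).
\end{equation}

\begin{theorem}\label{thm:spanning}
Let Assumption~\ref{as:rigid} hold with a spanning layout. For a sufficiently small constant $h$ and all sufficiently small $\eps$, \eqref{eq:out2} defines a causal exact allocator. Its outputs are smooth and satisfy $\|\dot\lambda_i\|+|\dot u_i|\leq C/\sqrt\eps$.
\end{theorem}

\begin{proof}
The signal $a$ is causal and smooth, and it is an allocation of $\tau$ by Lemma~\ref{lem:room}. By~\eqref{eq:Db}, $b_i$ moves at bounded speed whenever $\|b_i\|\leq1/2$. For small $h$, active blocks thus keep $\|b_i\|\leq1/2$ throughout the step, and inactive blocks keep $\|b_i\|\geq1/4$. Also, $\|\partial_\tau\Phi\|\leq C\|Db\|$ and $\|\partial_w\Phi\|\leq C\rho$.

For an active block, replacing $\tau_k$ by $\tau(t)$ changes $\Phi_i$ by at most $Ch\rho$. Fix $h$ so that this is at most $c_2\rho/2$. Lemma~\ref{lem:avoid} then gives $\|a_i\|\geq c_2\rho/2$ during the step and $\|a_i\|\geq c_1\rho$ at its end. Moreover, $\|\dot a_i\|\leq C$.

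For an inactive block, $\|a_i\|\geq1/4-1/10\geq c_1\rho$ and $\|\dot a_i\|\leq C/\sqrt\eps$. Thus~\eqref{eq:invariant2} is preserved. In both cases the rate bounds follow from $|\dot u_i|\leq\|\dot a_i\|$ and $\|\dot\lambda_i\|\leq\|\dot a_i\|/\|a_i\|$.
\end{proof}

\subsection{Optimality and the Composite System}\label{sec:composite}

The two designs match the obstructions of Section~\ref{sec:problem}.

\begin{theorem}\label{thm:iff}
A causal exact allocator exists for every $\eps\in(0,1)$ if and only if the sign condition holds, and then $\Omega(\eps)\leq C/\eps$. For $\calW=K$, this happens if and only if $\dim N_i\geq2$ for every $i$.
\end{theorem}

\begin{proof}
Combine Theorems~\ref{thm:necessary} and~\ref{thm:general} with Lemma~\ref{lem:rank}.
\end{proof}

\begin{theorem}\label{thm:law}
Under Assumption~\ref{as:rigid}, for all sufficiently small $\eps$, both $\Omega(\eps)$ and $\Opre(\eps)$ are
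\begin{equation}
\begin{cases}
\infty&\text{if }m=2,\\
\Theta(\eps^{-1})&\text{if $m\geq3$ and the layout is flat},\\
\Theta(\eps^{-1/2})&\text{if the layout is spanning}.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:lower} gives the lower bounds, and Theorem~\ref{thm:spanning} gives the last upper bound. By Theorem~\ref{thm:iff}, it remains to show that $\dim N_i\geq2$ when $m\geq3$. If the points are not collinear, pair forces give two independent directions at each point. If they are collinear, then $d=2$. Pair forces give the direction along the line, and a transverse force at $p_i$ can be balanced by transverse forces at two other points.
\end{proof}

As in~\cite{WW1}, let a smooth baseline feedback $\tau=k(t,x)$ be designed for the surrogate system
\begin{equation}\label{eq:surrogate}
\dot x=f(t,x)+g(t,x)\tau .
\end{equation}

\begin{corollary}\label{cor:ECT}
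Let the sign condition hold, and fix $\eps\in(0,1)$ and $L>0$. There is a causal controller for~\eqref{eq:sys}, which presets the pivot states, that reproduces every closed-loop solution of~\eqref{eq:surrogate} along which $\tau\in(1-\eps)\calW$ and $\|\dot\tau\|\leq L$. Its slew rate along these solutions is at most $CL/\eps$. Under the hypotheses of Theorem~\ref{thm:spanning}, the bound improves to $CL/\sqrt\eps$.
\end{corollary}

\begin{proof}
Rescale time by $L$ and apply the allocator to $\tau=k(t,x)$. Initialize $\lambda_i$ and $\dot\lambda_i$ at its output, use its throttles, and let $\alpha_i$ be the tangential part of its $\ddot\lambda_i$. Between sampling times, these inputs are smooth functions of $t,\tau,\dot\tau,\ddot\tau$, and~\eqref{eq:surrogate} expresses the last three through $(t,x)$. The surrogate solution and the allocator output together solve~\eqref{eq:sys} under this control law. Uniqueness of solutions completes the proof.
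\end{proof}

In particular, a baseline ECT controller keeps its exact guarantee on all such solutions, with no residual error.

\section{EXAMPLES}\label{sec:examples}

A single actuator has $N_1=\{0\}$, so the sign condition fails for every $\calW$. This agrees with the impossibility theorem of~\cite{WW1}.

Next consider a ship with two identical azimuth thrusters, joined by a line with direction $e$. Here $N_1=N_2=\RR e$, and $\calW=sK$ satisfies the sign condition exactly when $s\leq1/2$. If $s>1/2$, then for either choice of $e_1$, the command $-s(B_1+B_2)e_1$ forces $a_1$ to be a negative multiple of $e_1$. If $s\leq1/2$, take $e_1=-e_2=e$ and start from an allocation with blocks of norm at most $1/2$. When exactly one block lies in $\RR e$, transfer it to the other thruster. When both do, give their sum to the thruster with the matching sign. The threshold for exact tracking is therefore one half of the attainable set, however fast the pivots are.

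A third thruster removes this threshold. Let $\bar\Omega$ be the available slew rate and $L$ the command rate, with $L/\bar\Omega$ small. By Theorem~\ref{thm:law}, the necessary margin has order $L/\bar\Omega$ if the three thrusters are in line. It has order $(L/\bar\Omega)^2$ if they form a triangle.

In space, three noncollinear gimbaled thrusters already suffice at every positive margin. Any fixed number of them on a planar frame needs a margin of order $L/\bar\Omega$. Adding one thruster outside the plane improves the order to $(L/\bar\Omega)^2$.

\section{CONCLUSIONS}\label{sec:conclusions}

We characterized the convex command sets on which several saturating pivoted actuators can track exactly and causally at every positive margin. For fully actuated rigid bodies with distinct mounting points, we determined the optimal order of slew rate on the attainable set. That order depends only on whether there are at least three thrusters and whether their layout is flat.

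Several questions remain. We have not determined the leading constants, or how they deteriorate as a layout flattens. For other vehicles that pass the rank test, such as aircraft whose rotors tilt about one axis, the optimal exponent is open. Limits on angular acceleration, restricted pivot ranges, and model errors were not treated. The $1/\eps$ lower bounds use commands with large second derivatives, so a bound on command acceleration may change that order.

\begin{appendix}

\subsection{Proof of Lemma~\ref{lem:avoid}}\label{app:avoid}

Draw $w'$ uniformly from the unit ball. For any line $\ell\subset\RR^d$, the span of the first two left singular vectors of $A_i$ contains a unit vector $\xi$ orthogonal to $\ell$. Then $\|A_i\T\xi\|\geq\kappa$. The event $\dist(A_iw',\ell)\leq\delta$ thus confines $w'$ to a slab of width $2\delta/\kappa$. Its probability is at most $C_*\delta$, where $C_*$ depends only on $N$ and $\kappa$.

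If~\eqref{eq:seg2} has clearance below $2c_1$, then $A_iw'$ is within $2c_1$ of a fixed line through $-\beta_i$ and $-\beta_i'$.

Suppose that~\eqref{eq:seg1} has clearance below $c_2$, and put $q=\beta_i+A_iw$. The sine of the angle between $A_i(w'-w)$ and $\RR q$ is then at most $c_2/c_1$. Hence $A_iw'$ is within $2c_2/(\kappa c_1)$ of the line $A_iw+\RR q$.

The total probability of these events is at most $mC_*(2c_1+2c_2/(\kappa c_1))$. Choosing $c_1$ and then $c_2$ small makes it less than one. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:section}}\label{app:section}

A \emph{section} is a map that assigns an allocation to each wrench in its domain. A block is \emph{saturated} if it has norm one. ``H\"older'' refers to the exponent $1/2$. We construct local sections and then patch them together.

The following lemma, like~\eqref{eq:gap}, holds for any surjective $B$. We will also apply it to groups of thrusters, taking the range of the group as the wrench space.

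\begin{lemma}\label{lem:normal}
Let $\tau_0\in\partial K$. Suppose that all allocations of $\tau_0$ share the unit blocks $a_j^0$, $j\in J$, and that
\begin{equation}\label{eq:M}
M=\{\nu\mid B_j\T\nu\in\RR a_j^0\ \ \forall j\in J\}
\end{equation}
has dimension one. Then the outward unit normal is unique and Lipschitz on $\partial K$ near $\tau_0$.
\end{lemma}

\begin{proof}
Every normal at $\tau_0$ lies in $M$ and has positive inner product with $\tau_0$. There is thus one unit normal $\nu_0$. Let $\tau,\tau'\in\partial K$ have unit normals $\nu,\nu'$ and allocations $a,a'$. Put $y_j'=B_j\T\nu'$. Since $B_j\T\nu\in\RR a_j$,
\begin{equation}
\dist(B_j\T(\nu'-\nu),\RR a_j)\leq\|y_j'\|\,\|a_j'-a_j\| .
\end{equation}
Apply~\eqref{eq:gap} at $\tau'$ and use $\nu\cdot(\tau'-\tau)\leq0$. This yields
\begin{equation*}
\sum_{j\in J}\dist(B_j\T(\nu'-\nu),\RR a_j)^2\leq C\|\nu'-\nu\|\,\|\tau'-\tau\| .
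\end{equation*}
As $\tau,\tau'\to\tau_0$, compactness gives $\nu,\nu'\to\nu_0$ and $a_j\to a_j^0$ for $j\in J$. The left side is a quadratic form in $\nu'-\nu$, and the limiting form has kernel $\RR\nu_0$. Because $\nu'-\nu$ is orthogonal to $\nu'+\nu$, the left side is at least $c\|\nu'-\nu\|^2$ near $\tau_0$.
\end{proof}

\emph{Step 1. If $\tau_0$ has an allocation $a^0$ with $\|a_i^0\|<1$, then there is a Lipschitz section on $K$ near $\tau_0$.}

Let $\mu$ be the moment of $\tau$ about $p_i$, and let $\mu_0$ be that of $\tau_0$. Let $K'$ be the set of such moments attainable by the thrusters $j\neq i$. It has nonempty interior, and $\tau\in K$ implies $\mu\in K'$. It suffices to find Lipschitz sections for $K'$ near $\mu_0$ whose values at $\mu_0$ are arbitrarily close to $(a_j^0)_{j\neq i}$. The force balance then determines a Lipschitz block $a_i$ that is unsaturated near $\tau_0$.

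If $\mu_0$ is interior to $K'$, it has an allocation with no saturated block. Mix a small amount of this allocation into $(a_j^0)_{j\neq i}$, and add a linear correction for $\mu-\mu_0$.

Otherwise, a normal to $K'$ at $\mu_0$ is a rotation about $p_i$. In the plane, $K'$ is an interval, its endpoint $\mu_0$ has a unique allocation, and scaling that allocation gives the section. In space, let $\omega_0$ be the angular velocity of the rotation, $\ell$ its axis, and $J$ the set of thrusters off $\ell$. If $\omega$ is independent of $\omega_0$, then $\omega\times q$ and $\omega_0\times q$ are parallel only when $q$ lies in the span of $\omega$ and $\omega_0$. The layout is not coplanar, so this cannot hold for all $q=p_j-p_i$, $j\in J$. Lemma~\ref{lem:normal} therefore applies to $K'$.

Let $\gamma(\mu)\leq1$ be the gauge of $K'$, and let $v_\mu$ be the rotation given by the unit normal at $\mu/\gamma(\mu)$. The blocks
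\begin{equation}
a_j=\gamma(\mu)\,v_\mu(p_j)/\|v_\mu(p_j)\|,\qquad j\in J,
\end{equation}
are Lipschitz near $\mu_0$ and equal $a_j^0$ at $\mu_0$. They are part of an allocation of $\mu$, namely any allocation of $\mu/\gamma(\mu)$ scaled by $\gamma(\mu)$. Hence the remaining moment $r(\mu)$ is Lipschitz and is attainable by the set $S$ of thrusters on $\ell$ other than $i$. If $S$ is empty, we are done.

Otherwise, the moments attainable by $S$ form a disk of radius $r_0=\sum_{j\in S}U_j\|p_j-p_i\|$. Sharing a moment $r$ among forces orthogonal to $\ell$ gives a linear section $\Lambda$ whose blocks all have norm $\|r\|/r_0$. If $r(\mu_0)$ is on the rim of the disk, its allocation is unique, so take $a_S=\Lambda r(\mu)$. If it is not, take
\begin{equation}
a_S=\Lambda r(\mu)+(1-s)\bigl(a_S^0-\Lambda r(\mu_0)\bigr)
\end{equation}
with $s>0$ small. These blocks are unsaturated near $\mu_0$. This completes Step~1.

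\emph{Step 2. A canonical section.}

For a group $S$ and $\tau\in\im B_S$, consider all solutions of $B_Sa_S=\tau$. Let $\sigma^S(\tau)$ be the one whose block norms, sorted in decreasing order, are lexicographically least. This is the idea of strict Chebyshev approximation~\cite{Rice}. Equivalently, we successively minimize the sum of the $k$ largest squared block norms for $k=1,\dots,|S|$. These functions are convex and coercive, and the last is strictly convex. The minimizer therefore exists and is unique.

The map $\sigma^S$ is positively homogeneous, and it is a section on the attainable set of $S$. Each subvector of $\sigma^S(\tau)$ is the canonical solution for its own wrench, since improving a subvector would improve the whole.

The map $\sigma^S$ is H\"older on bounded sets if $d=2$ or if $S$ is collinear. In either case, a rigid field that vanishes at two points of $S$ vanishes at all of them. By compactness, every unit $\nu\in\im B_S$ then has $\|B_j\T\nu\|\geq c$ for all but at most one $j\in S$. For two boundary wrenches $\tau,\tau'$, inequality~\eqref{eq:gap} bounds the change in these blocks by $C\|\tau-\tau'\|^{1/2}$. The force balance bounds the change in the remaining block. Homogeneity extends the estimate from the boundary to bounded sets.

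\emph{Step 3. If every allocation of $\tau_0$ has all blocks saturated, then the canonical section of the whole vehicle is H\"older near $\tau_0$.}

Here $\tau_0\in\partial K$. By strict convexity of the ball, its allocation $a^0$ is unique. All allocations of nearby wrenches are therefore close to $a^0$. By Step~2 we may assume $d=3$, and by homogeneity we need only compare nearby points $\tau,\tau'\in\partial K$. Define $M$ by~\eqref{eq:M} with $J=\{1,\dots,m\}$. For a unit normal $\nu_0$ at $\tau_0$, the set $S=\{j\mid B_j\T\nu_0=0\}$ is collinear or empty.

Suppose that $\dim M=1$. By Lemma~\ref{lem:normal}, the normal $\nu$ is Lipschitz. So are the blocks $B_j\T\nu/\|B_j\T\nu\|$, $j\notin S$, and so is the wrench left for $S$. The blocks in $S$ are obtained by applying $\sigma^S$ to this wrench, and they are H\"older by Step~2.

Suppose that $\dim M\geq2$. We claim that, for each unit normal $\nu_0$, the map $\sigma^S$ is Lipschitz near $B_Sa_S^0$. This is clear if $|S|\leq1$. Otherwise the field $v_0$ of $\nu_0$ is a rotation about the line $\ell$ through $S$. By~\eqref{eq:rigid}, the component along $\ell$ of any rigid field is constant on $\ell$. Call it the \emph{axial component}.

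Take a field $v$ in $M$ that is independent of $v_0$. For $j\notin S$ and $p\in\ell$, the vector $v(p_j)$ is a multiple of $v_0(p_j)$, so it is orthogonal to $p_j-p$. By~\eqref{eq:rigid}, $v(p)$ is also orthogonal to $p_j-p$. If the axial component of $v$ were zero, the spanning property would give $v=0$ on $\ell$. This would make $v$ a multiple of $v_0$. Hence the axial component is nonzero, and no $a_j^0$ with $j\in S$ is orthogonal to $\ell$.

Now regard $S$ as a vehicle. Its wrench $B_Sa_S^0$ has only the saturated allocation $a_S^0$, so it is a boundary point. A field in the corresponding space~\eqref{eq:M} with zero axial component vanishes on $S$. That space is therefore a line, and its nonzero elements vanish at no point of $S$. By Lemma~\ref{lem:normal}, the normal of this vehicle is Lipschitz near $B_Sa_S^0$, and so are all blocks on its boundary. Homogeneity proves the claim.

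Cover the compact set of unit normals at $\tau_0$ by finitely many neighborhoods, each centered at some $\nu_0$, on which $\|B_j\T\nu\|\geq c$ for all $j$ outside the corresponding $S$. Any unit normal at a nearby $\tau$ lies in one of them. By~\eqref{eq:gap}, the blocks outside $S$ change by at most $C\|\tau-\tau'\|^{1/2}$. The same bound holds for the wrench left for $S$ and, by the claim, for the blocks in $S$. This completes Step~3.

\emph{Step 4. Patching.}

Every point of $K$ falls under Step~1 or Step~3. Shrink the neighborhoods from Step~3 until every allocation of every wrench in them has all block norms above $3/4$. Take a finite subcover of $K$ and a Lipschitz partition of unity with compact supports in its members. Let $\sigma$ be the resulting convex combination of local sections. It is a H\"older section. If $\min_i\|\sigma_i(\tau)\|\leq3/4$, then $\tau$ lies outside all the supports that come from Step~3. Only Lipschitz sections contribute near such a point. \hfill$\blacksquare$

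\end{appendix}

\end{document}
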